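\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{(H\arabic{assumption})}

\newcommand{\fX}{\mathfrak X}
\newcommand{\fA}{\mathfrak A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cY}{\mathcal Y}
\newcommand{\sU}{\mathscr U}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator*{\argmin}{argmin}

\title{Discrete-Time Mean Field Type Games:\\ A Short Proof of the Lambrecht--Lauri\`ere Existence Theorem}
\author{Claude}
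\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lambrecht and Lauri\`ere proved that discounted mean field type games with common noise have stationary closed-loop Nash equilibria under the following hypotheses: independent atomless randomizations, compact state and action spaces, continuous lifted costs, lifted transitions with an $L^1$-continuous density, and continuity of costs and transitions on the space of Young measures. Their proof rests on a theorem of Dufour and Prieto-Rumeau for absorbing Markov games. We give a short direct proof under the same hypotheses. It consists of a Kakutani fixed point in strategies and continuation costs, a modification on a null set, and a telescoping sum. No result on Markov games or Markov decision processes is invoked. The profile obtained is an equilibrium for all initial distributions at once.
\end{abstract}

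\section{Introduction}

Competition often takes place among a few very large groups, each of which coordinates its own members. Mean field games~\cite{HMC,LasryLions} make a large population tractable by replacing it with its distribution. Mean field type games (MFTGs)~\cite{Tembine} apply this idea to finitely many rival teams, each directed by a central player.

Lambrecht and Lauri\`ere~\cite{LL} developed a discrete-time, discounted MFTG model with common noises, in which both the agents and the central players randomize. Their main theorem provides a stationary Nash equilibrium when the spaces are compact, the transitions of the mean fields have densities, and several continuity conditions hold. Some condition beyond the existence of densities is to be expected, since a discounted Markov game with absolutely continuous transitions can fail to have a stationary Markov perfect equilibrium~\cite{LevyMcLennan}.

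The proof in~\cite{LL}, which is the only one we know of, has three layers. The MFTG is first shown to be equivalent to a Markov game on probability measures. That game is then made absorbing by adding a cemetery state. Finally, an existence theorem of Dufour and Prieto-Rumeau~\cite{DPR24} is applied. Most of the difficulty lies in this last theorem. Its proof, which builds on~\cite{DPR22}, requires compactness and continuity results for occupation measures of correlated strategies in the weak-strong topology. That theory also covers constraints and undiscounted payoffs, which the MFTG does not need and which we do not treat.

Two older methods for discounted Markov games are close to ours; see~\cite{SAY} for a recent discussion. One seeks a fixed point among strategies, as Himmelberg, Parthasarathy, Raghavan and Van Vleck~\cite{HPRV} did for two players with finite action sets and additive data. It requires solving each player's control problem and following the solution as the opponents vary. The other seeks a fixed point among continuation payoffs, as in Nowak and Raghavan~\cite{NR}. It requires convexifying a set of equilibrium payoffs, which introduces correlation. He and Sun~\cite{HeSun} remove the correlation under a condition on the kernel that is not assumed in~\cite{LL}.

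We keep both the strategies and the continuation costs as unknowns. A best response is then the minimizer of an affine function, so there is no control problem to solve and nothing to convexify. The analysis is short because of a feature of the mean field model: a team's action is a state--action law, so \emph{the lifted costs and transitions depend on the actions only}. The transition densities therefore form a compact subset of $L^1$, which gives the continuity needed for the fixed point. Moreover, the equilibria of the one-shot games form a closed set, so only the most elementary selection theorem is needed.

The individual devices have earlier sources. Fixed points involving strategies and values are familiar for finite state spaces, where the theory goes back to Fink~\cite{Fink} and Takahashi~\cite{Takahashi}. Weakly compact sets of strategies and of continuation payoffs appear in~\cite{HPRV,NR}. Repairing an equilibrium on a null set is also standard; see~\cite{NR} and \cite[Proposition~5.1]{JN}. The lifting and the formula that implements a lifted strategy come from~\cite{CLT,LL}. The telescoping sum is the usual verification argument of discounted dynamic programming~\cite{Blackwell}.

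This note makes two contributions, both under the hypotheses \ref{H1}--\ref{H4} of~\cite{LL}.
\begin{enumerate}
\item It gives a \textbf{direct proof} of the existence theorem. Two short lemmas (Lemmas~\ref{le:fixed} and~\ref{le:repair}) replace the absorbing game and the theorem of~\cite{DPR24}. A single cost identity (Lemma~\ref{le:cost}) replaces the equivalence between the two games.
\item It produces \textbf{one stationary profile for every initial distribution}, whereas the statement in~\cite{LL} lets the profile depend on that distribution.
\end{enumerate}

Section~\ref{sec:notation} lists the classical facts that we use. Section~\ref{sec:model} recalls the model and states the theorem. Section~\ref{sec:lift} introduces the lifted data and the remaining hypotheses. Section~\ref{sec:relations} derives the cost identity, and Section~\ref{sec:proof} proves the theorem. Two routine verifications are carried out in the appendices.

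\section{Notation and Terminology}\label{sec:notation}

\subsection{Spaces and Kernels}

We write $[m]=\{1,\dots,m\}$, and $z^{-i}$ for a tuple $z=(z^1,\dots,z^m)$ with its $i$-th entry removed. A \textbf{Borel space} is a nonempty Borel subset of a Polish space, up to homeomorphism. The set $\cP(Y)$ of probability measures on such a space carries the weak topology, and it is compact metrizable when $Y$ is. The space $L^\infty$ carries the weak-$*$ topology. Laws and regular conditional laws are denoted by $\cL$.

For $\rho\in\cP(Y)$ and a Borel map $\kappa:Y\to\cP(Z)$, we write $\rho\otimes\kappa$ for the measure $\rho(dy)\kappa(y)(dz)$. The first marginal of a measure on a product is denoted by $\pr$. We use without mention that $(\rho,z)\mapsto\int h(y,z)\rho(dy)$ is Borel for bounded Borel $h$ \cite[Proposition~7.29]{BS}.

\subsection{Classical Facts}

Besides textbook measure theory and functional analysis, we need the following.

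\begin{enumerate}[label=(F\arabic*)]
\item\label{F:kakutani} \textbf{Fixed points}~\cite{Fan,Glicksberg}. On a nonempty compact convex subset of a locally convex Hausdorff space, a self-correspondence with closed graph and nonempty convex values has a fixed point. As a consequence, a one-shot game with finitely many players, nonempty compact metric action sets and continuous costs has a mixed Nash equilibrium.

\item\label{F:select} \textbf{Selection from a closed set.} Let $Y,Z$ be compact metric spaces, and let $G\subset Y\times Z$ be closed and project onto $Y$. Then $G$ contains the graph of a Borel map $Y\to Z$. (Take a continuous map $c$ from the Cantor set onto $Z$, and compose it with the lower semicontinuous function $y\mapsto\min\{t:(y,c(t))\in G\}$.)

\item\label{F:sample} \textbf{Sampling}~\cite{BD}. Let $Y$ be Polish, and let $\vartheta$ have an atomless law on a Borel space $\Theta$. There is a Borel map $\varrho:\cP(Y)\times\Theta\to Y$ such that $\varrho(\rho,\vartheta)$ has law $\rho$ for every $\rho$. (The reference treats a uniform variable, and some Borel function of $\vartheta$ is uniform.) We use the letter $\varrho$ for all such maps.

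\item\label{F:disint} \textbf{Disintegration} \cite[Corollary~1.26]{Kallenberg}. For Polish $Y,Z$, there is a Borel map $K:Y\times\cP(Y\times Z)\to\cP(Z)$ such that $\rho=\pr(\rho)\otimes K(\cdot,\rho)$ for every $\rho\in\cP(Y\times Z)$.
\end{enumerate}

\section{The MFTG Model and Problem}\label{sec:model}

The definitions in this section and the next are those of~\cite{LL}, in lighter notation.

\subsection{Elements and Probabilistic Set-up}

There are $m$ teams and a discount factor $\gamma\in(0,1)$. Team $i$ has a state space $\fX^i$, an action space $\fA^i$, an idiosyncratic noise space $E^i$ and a common noise space $E^{0,i}$. The global noise takes values in $E^{0,0}$. All of these are Borel spaces. Set
\[
\hat S=\prod_{i=1}^m\cP(\fX^i),\qquad \hat A^i=\cP(\fX^i\times\fA^i),\qquad \hat A=\prod_{i=1}^m\hat A^i .
\]
Team $i$ has a Borel system function and a bounded Borel cost,
\[
F^i:\fX^i\times\fA^i\times\hat A\times E^i\times E^{0,0}\times E^{0,i}\to\fX^i,
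\qquad f^i:\fX^i\times\fA^i\times\hat A\to\RR .
\]

The noises are i.i.d.\ sequences $(\varepsilon^i_n)_{n\ge1}$, $(\varepsilon^{0,i}_n)_{n\ge1}$ and $(\varepsilon^{0,0}_n)_{n\ge1}$ in the corresponding spaces, and $\nu^i=\cL(\varepsilon^i_1)$. The representative agent and the central player of team $i$ randomize with i.i.d.\ sequences $(\vartheta^i_n)_{n\ge0}$ and $(\vartheta^{0,i}_n)_{n\ge0}$, with values in Borel spaces $\Theta^i$ and $\Theta^{0,i}$. Two more variables $\sU^0$ and $\sU$, also with values in Borel spaces, generate the initial condition. We abbreviate $\varepsilon^0_n=(\varepsilon^{0,j}_n)_{0\le j\le m}$ and $\vartheta^0_n=(\vartheta^{0,j}_n)_{j\in[m]}$.

\begin{assumption}\label{H1}
All these sequences, together with $\sU^0$ and $\sU$, are mutually independent. The variables $\sU^0$, $\sU$, $\vartheta^i_n$ and $\vartheta^{0,i}_n$ have atomless laws.
\end{assumption}

\begin{assumption}\label{H2}
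Every $\fX^i$ and every $\fA^i$ is compact.
\end{assumption}

Given $\eta\in\cP(\cP(\fX^1\times\dots\times\fX^m))$, the initial distribution is a $\sigma(\sU^0)$-measurable random measure $M$ with law $\eta$. The initial state $X_0=(X_0^i)_{i\in[m]}$ is $\sigma(\sU^0,\sU)$-measurable and satisfies $\cL(X_0\mid\sU^0)=M$. Such variables exist by~\ref{F:sample}. Information is described by the $\sigma$-fields
\begin{align*}
\cH_n&=\sigma(\sU^0)\vee\sigma(\varepsilon^0_k,\vartheta^0_{k-1}:1\le k\le n),
&\cF^0_n&=\cH_n\vee\sigma(\vartheta^0_n),\\
\cG^{c,i}_n&=\cH_n\vee\sigma(\sU,\vartheta^{0,i}_n)\vee\sigma(\varepsilon^i_k,\vartheta^i_{k-1}:1\le k\le n),
&\cG^{a,i}_n&=\cG^{c,i}_n\vee\sigma(\vartheta^i_n).
\end{align*}

\subsection{Policies, Value Functions and Equilibrium}

\begin{definition}
A \textbf{level-0 strategy} of team $i$ is a Borel map $\fX^i\times\hat S\times\Theta^{0,i}\to\cP(\fA^i)$. A \textbf{closed-loop policy} is a sequence $\pi^i=(\pi^i_n)_{n\ge0}$ of such maps. It is \textbf{stationary} if the sequence is constant.

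A pair of processes $(X,\alpha)$ starting from $X_0$ is \textbf{generated by} the profile $\pi=(\pi^i)_{i\in[m]}$ if each $\alpha^i_n$ is $\cG^{a,i}_n$-measurable and, almost surely,
\begin{align}
\cL(\alpha^i_n\mid\cG^{c,i}_n)&=\pi^i_n(X^i_n,\mu_n,\vartheta^{0,i}_n),\label{eq:action}\\
X^i_{n+1}&=F^i(X^i_n,\alpha^i_n,\hat a_n,\varepsilon^i_{n+1},\varepsilon^{0,0}_{n+1},\varepsilon^{0,i}_{n+1}).\label{eq:state}
\end{align}
Here $\mu_n\in\hat S$ and $\hat a_n\in\hat A$ have components $\mu^j_n=\cL(X^j_n\mid\cF^0_n)$ and $\hat a^j_n=\cL\bigl((X^j_n,\alpha^j_n)\mid\cF^0_n\bigr)$.
\end{definition}

\begin{definition}
The \textbf{value function} of team $i$ is
\[
J^i(\pi)=\EE\Bigl[\sum_{n\ge0}\gamma^nf^i(X^i_n,\alpha^i_n,\hat a_n)\Bigr],
\]
where $(X,\alpha)$ is generated by $\pi$. A profile $\pi^*$ is a \textbf{level-0 Nash equilibrium} for $\eta$ if $J^i(\pi^*)\le J^i(\pi^i,\pi^{*,-i})$ for every $i\in[m]$ and every closed-loop policy $\pi^i$.
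\end{definition}

That $J^i$ is well defined will follow from Section~\ref{sec:relations}. We can now state the theorem of~\cite{LL}, with the addition that the profile does not depend on $\eta$. Its last two hypotheses are continuity conditions on the lifted data and are given in Section~\ref{sec:assumptions}.

\begin{theorem}\label{thm:main}
Under \ref{H1}--\ref{H4}, there is a profile of stationary closed-loop policies that is a level-0 Nash equilibrium for every $\eta\in\cP(\cP(\fX^1\times\dots\times\fX^m))$.
\end{theorem}

From now on, \ref{H1} and \ref{H2} are in force.

\section{The Lifted Game}\label{sec:lift}

\subsection{Lifted Costs, Transitions and Strategies}

For $\hat a\in\hat A$ and $e^0=(e^{0,0},\dots,e^{0,m})$, define
\[
\hat f^i(\hat a)=\int f^i(x,a,\hat a)\,\hat a^i(dx,da),\qquad
\hat F^i(\hat a,e^0)=(\hat a^i\otimes\nu^i)\circ F^i(\cdot,\cdot,\hat a,\cdot,e^{0,0},e^{0,i})^{-1}.
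\]
Let $\hat F=(\hat F^i)_{i\in[m]}$, and let $P(\cdot\mid\hat a)\in\cP(\hat S)$ be the law of $\hat F(\hat a,\varepsilon^0_1)$. For bounded Borel $v:\hat S\to\RR$, write $Pv(\hat a)=\int v(\mu)P(d\mu\mid\hat a)$.

At $\mu\in\hat S$, the lifted actions available to team $i$ form the nonempty compact set
\[
\hat U^i(\mu)=\{b\in\hat A^i:\pr(b)=\mu^i\}.
\]
A \textbf{level-1 strategy} of team $i$ is a Borel map $\phi^i:\hat S\to\cP(\hat A^i)$ such that $\phi^i(\mu)$ is carried by $\hat U^i(\mu)$ for every $\mu$. These maps form the set $\hat\Pi^i$, and $\hat\Pi=\prod_i\hat\Pi^i$.

Let $\Delta=\prod_i\cP(\hat A^i)$. For bounded Borel $g:\hat A\to\RR$, $p\in\Delta$ and $\phi\in\hat\Pi$, we put
\[
g(p)=\int g\,d(p^1\otimes\dots\otimes p^m),\qquad g_\phi(\mu)=g(\phi(\mu)).
\]
If $g$ is continuous on $\hat A$, then $p\mapsto g(p)$ is continuous on $\Delta$.

\subsection{Young Measures and Assumptions}\label{sec:assumptions}

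Given $\lambda\in\cP(\hat S)$, the space of \textbf{Young measures} $\cY^i(\lambda)$ is $\hat\Pi^i$ modulo equality $\lambda$-a.e. Its \textbf{narrow topology} is generated by the maps
\begin{equation}\label{eq:narrow}
\phi^i\longmapsto\int h\,d(\lambda\otimes\phi^i),
\end{equation}
where $h(\mu,b)$ is Borel in $\mu$, continuous in $b$, and bounded in absolute value by a $\lambda$-integrable function of $\mu$. The space $\cY(\lambda)=\prod_i\cY^i(\lambda)$ has the product topology. The next fact is well known~\cite{MW,Balder}. Appendix~\ref{app:young} includes its proof.

\begin{lemma}\label{le:young}
Each $\cY^i(\lambda)$ is affinely homeomorphic to a nonempty, compact, convex and metrizable subset of a locally convex Hausdorff space.
\end{lemma}

\begin{assumption}\label{H3}
Every $\hat f^i$ is continuous on $\hat A$.
\end{assumption}

\begin{assumption}\label{H4}
There are $\lambda\in\cP(\hat S)$ and a Borel function $q:\hat S\times\hat A\to\RR_+$ such that:
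\begin{enumerate}[label=(\alph*)]
\item $P(d\mu\mid\hat a)=q(\mu,\hat a)\lambda(d\mu)$ for all $\hat a$, and $\hat a\mapsto q(\cdot,\hat a)$ is continuous from $\hat A$ to $L^1(\lambda)$;
\item the map $\phi\mapsto g_\phi$ is continuous from $\cY(\lambda)$ to $L^\infty(\lambda)$ when $g=\hat f^i$ with $i\in[m]$, and when $g=Pv$ with $v\in L^\infty(\lambda)$.
\end{enumerate}
\end{assumption}

By (a), $Pv$ is a continuous function on $\hat A$ that depends only on the $\lambda$-class of $v$.

\begin{remark}
In~\cite{LL}, the objects $\hat f^i$, $P$ and $q$ carry the current state as an extra argument, and the hypotheses are imposed on all of $\hat S\times\hat A$. The formulas defining $\hat f^i$ and $P$ do not involve that argument. Fixing it at any value in $q$ gives exactly \ref{H3} and \ref{H4}, so nothing has been added to the hypotheses.
\end{remark}

\section{Relations Between the Two Levels}\label{sec:relations}

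The \textbf{lift} of a level-0 strategy $\pi^i_n$ is the level-1 strategy
\[
\hat\pi^i_n(\mu)=\cL\bigl(\mu^i\otimes\pi^i_n(\cdot,\mu,\vartheta^{0,i}_0)\bigr).
\]
Every $\phi^i\in\hat\Pi^i$ is a lift. Following~\cite{CLT,LL}, use \ref{F:sample} and \ref{F:disint} to form the level-0 strategy
\begin{equation}\label{eq:implement}
(x,\mu,\theta)\longmapsto K\bigl(x,\varrho(\phi^i(\mu),\theta)\bigr).
\end{equation}
For each $\mu$, the random measure $b=\varrho(\phi^i(\mu),\vartheta^{0,i}_0)$ has law $\phi^i(\mu)$. Hence, almost surely, $\pr(b)=\mu^i$ and $\mu^i\otimes K(\cdot,b)=b$. The lift of~\eqref{eq:implement} is therefore $\phi^i$.

The mean fields obey the usual recursion, also found in~\cite{CLT,LL}. We check it in Appendix~\ref{app:recursion}.

\begin{lemma}\label{le:recursion}
Every profile $\pi$ generates a pair $(X,\alpha)$. For any such pair, almost surely, $\mu_0$ is the tuple of marginals of $M$ and
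\begin{equation}\label{eq:recursion}
\hat a^i_n=\mu^i_n\otimes\pi^i_n(\cdot,\mu_n,\vartheta^{0,i}_n),\qquad
\mu_{n+1}=\hat F(\hat a_n,\varepsilon^0_{n+1}),\qquad i\in[m],\ n\ge0.
\end{equation}
\end{lemma}

In particular, up to null sets, $\mu_n$ is $\cH_n$-measurable and is the same for all pairs generated by $\pi$. The next identity thus also shows that $J^i(\pi)$ does not depend on the pair.

\begin{lemma}\label{le:cost}
Let $i\in[m]$, let $V:\hat S\to\RR$ be bounded and Borel, and set $g=\hat f^i+\gamma PV$. For every profile $\pi$,
\begin{equation}\label{eq:cost}
J^i(\pi)=\EE[V(\mu_0)]+\sum_{n\ge0}\gamma^n\,\EE\bigl[g_{\hat\pi_n}(\mu_n)-V(\mu_n)\bigr].
\end{equation}
\end{lemma}

\begin{proof}
The variables $\mu_n,\vartheta^{0,1}_n,\dots,\vartheta^{0,m}_n,\varepsilon^0_{n+1}$ are independent. Hence~\eqref{eq:recursion} gives $\EE[g(\hat a_n)]=\EE[g_{\hat\pi_n}(\mu_n)]$ and $\EE[PV(\hat a_n)]=\EE[V(\mu_{n+1})]$. Conditioning on $\cF^0_n$, we obtain
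\[
\EE[f^i(X^i_n,\alpha^i_n,\hat a_n)]=\EE[\hat f^i(\hat a_n)]
=\EE[g_{\hat\pi_n}(\mu_n)]-\gamma\,\EE[V(\mu_{n+1})].
\]
Multiply by $\gamma^n$ and sum over $n$. All the series converge absolutely.
\end{proof}

\section{Proof of the Main Result}\label{sec:proof}

Assume \ref{H1}--\ref{H4}. In view of~\eqref{eq:cost}, we look for a profile at which all terms of the series vanish, and from which no team can make one of its terms negative.

\begin{definition}
Let $g^1,\dots,g^m$ be continuous functions on $\hat A$. A profile $\phi\in\hat\Pi$ is a \textbf{pointwise equilibrium} of $(g^i)_i$ if, everywhere on $\hat S$,
\[
g^i_\phi\le g^i_{(\psi,\phi^{-i})}\qquad\text{for all }i\in[m]\text{ and }\psi\in\hat\Pi^i.
\]
It is an \textbf{averaged equilibrium} if these inequalities hold after integration against $\lambda$.
\end{definition}

\subsection{The Fixed Point}

\begin{lemma}\label{le:fixed}
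There exist $v^1,\dots,v^m\in L^\infty(\lambda)$ and an averaged equilibrium $\phi$ of the functions $g^i=\hat f^i+\gamma Pv^i$ such that $v^i=g^i_\phi$ $\lambda$-a.e.\ for every $i$.
\end{lemma}

\begin{proof}
Let $B$ be the closed ball of $L^\infty(\lambda)$ with center $0$ and radius $\max_i\|\hat f^i\|_\infty/(1-\gamma)$. It is convex and weak-$*$ compact, and it is metrizable because $L^1(\lambda)$ is separable. By the choice of the radius, we can define
\[
T^i:B\times\cY(\lambda)\to B,\qquad T^i(w,\phi)=(\hat f^i+\gamma Pw)_\phi .
\]

\textbf{Step 1, continuity of $T^i$:} Let $(w_k,\phi_k)\to(w,\phi)$. As linear functionals on $L^1(\lambda)$, the $w_k$ are bounded in norm and converge pointwise, so they converge uniformly on compact sets. The set $\{q(\cdot,\hat a):\hat a\in\hat A\}$ is compact by \ref{H4}(a). Therefore
\[
\|T^i(w_k,\phi_k)-T^i(w,\phi_k)\|_\infty\le\sup_{\hat a\in\hat A}|Pw_k(\hat a)-Pw(\hat a)|\longrightarrow0 .
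\]
Since $T^i(w,\phi_k)\to T^i(w,\phi)$ by \ref{H4}(b), the map $T^i$ is continuous.

\textbf{Step 2, the correspondence:} To $(v,\phi)\in B^m\times\cY(\lambda)$, associate the set
\[
\prod_{i=1}^m\bigl\{T^i(v^i,\phi)\bigr\}\ \times\ \prod_{i=1}^m\ \argmin_{\psi\in\cY^i(\lambda)}\int T^i\bigl(v^i,(\psi,\phi^{-i})\bigr)\,d\lambda
\ \subset\ B^m\times\cY(\lambda).
\]
The integral is affine in $\psi$ and, by Step~1, jointly continuous in $(v,\phi,\psi)$. Together with Lemma~\ref{le:young}, this shows that the correspondence has nonempty convex values and a closed graph. By~\ref{F:kakutani} it has a fixed point, which is the required pair.
\end{proof}

\subsection{From Averaged to Pointwise Equilibria}

\begin{lemma}\label{le:repair}
Let $g^1,\dots,g^m$ be continuous on $\hat A$. Every averaged equilibrium $\phi$ of $(g^i)_i$ agrees $\lambda$-a.e.\ with a pointwise equilibrium.
\end{lemma}

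\begin{proof}
\textbf{Step 1, best responses form a closed set:} Let $R^i$ be the set of $(\mu,p,r)\in\hat S\times\Delta\times\cP(\hat A^i)$ such that
\[
r(\hat U^i(\mu))=1\qquad\text{and}\qquad g^i(r,p^{-i})\le g^i(\delta_b,p^{-i})\ \text{ for all }b\in\hat U^i(\mu).
\]
The first condition is closed, because it reads $\int d(\pr(b),\mu^i)\,r(db)=0$ for a compatible metric $d$ on $\cP(\fX^i)$. The second passes to the limit provided that, whenever $\mu_k\to\mu$, each $b\in\hat U^i(\mu)$ is a limit of measures $b_k\in\hat U^i(\mu_k)$. To find these, use Skorokhod's representation to get random variables $Y_k\to Y$ a.s.\ with laws $\mu^i_k$ and $\mu^i$. Extend the probability space by a variable $Z$ with $\cL(Y,Z)=b$, and take $b_k=\cL(Y_k,Z)$. Thus $R^i$ is closed, and so is
\[
N=\{(\mu,p)\in\hat S\times\Delta:(\mu,p,p^i)\in R^i\text{ for all }i\}.
\]
The section of $N$ at $\mu$ is the set of mixed equilibria of the one-shot game with action sets $\hat U^i(\mu)$ and costs $g^i$.

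\textbf{Step 2, equilibrium almost everywhere:} Best responses exist by compactness of $\hat U^i(\mu)$. So \ref{F:select} gives a Borel map $\beta^i:\hat S\times\Delta\to\cP(\hat A^i)$ with graph in $R^i$. The strategy $\psi(\mu)=\beta^i(\mu,\phi(\mu))$ belongs to $\hat\Pi^i$ and satisfies $g^i_{(\psi,\phi^{-i})}\le g^i_\phi$ everywhere. The $\lambda$-integrals satisfy the opposite inequality, so the two functions agree $\lambda$-a.e. As this holds for each $i$, we have $(\mu,\phi(\mu))\in N$ for $\lambda$-a.e.\ $\mu$.

\textbf{Step 3, the null set:} The sections of $N$ are nonempty by~\ref{F:kakutani}. So \ref{F:select} gives a Borel map $\phi':\hat S\to\Delta$ with graph in $N$. Replace $\phi$ by $\phi'$ on the Borel null set $\{\mu:(\mu,\phi(\mu))\notin N\}$. The new profile has its whole graph in $N$, and is therefore a pointwise equilibrium.
\end{proof}

\subsection{The Level-0 Equilibrium}

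\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $v^i$, $g^i$ and $\phi$ from Lemma~\ref{le:fixed}. The $g^i$ are continuous by \ref{H3} and \ref{H4}(a). By Lemma~\ref{le:repair}, we may change $\phi$ on a null set so that it becomes a pointwise equilibrium of $(g^i)_i$. The bounded Borel function $V^i:=g^i_\phi$ still equals $v^i$ $\lambda$-a.e. By \ref{H4}(a), it follows that
\[
g^i=\hat f^i+\gamma PV^i\qquad\text{everywhere on }\hat A .
\]

Let $\pi^{*,i}$ be the stationary policy given by~\eqref{eq:implement}, whose lift is $\phi^i$. Its construction does not involve $\eta$. Now fix any $\eta$, any team $i$ and any closed-loop policy $\pi^i$. Lemma~\ref{le:cost}, applied to the profile $(\pi^i,\pi^{*,-i})$ with $V=V^i$, gives
\[
J^i(\pi^i,\pi^{*,-i})=\EE[V^i(\mu_0)]+\sum_{n\ge0}\gamma^n\,\EE\Bigl[g^i_{(\hat\pi^i_n,\phi^{-i})}(\mu_n)-g^i_\phi(\mu_n)\Bigr].
\]
The first term does not depend on $\pi^i$. Each term of the series is nonnegative because $\phi$ is a pointwise equilibrium, and each vanishes when $\pi^i=\pi^{*,i}$. Hence $J^i(\pi^i,\pi^{*,-i})\ge J^i(\pi^*)$.
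\end{proof}

\begin{remark}
No relation between $\eta$ and $\lambda$ was used. The law of $\mu_0$ may be singular with respect to $\lambda$, as happens when the initial distribution is deterministic and $\lambda$ is atomless. This is why Step~3 of Lemma~\ref{le:repair} is needed.
\end{remark}

\section{Conclusion}

Under the hypotheses of~\cite{LL}, a stationary equilibrium of the MFTG can be obtained from one-shot games alone. The argument also separates the roles of the hypotheses. The densities make $v\mapsto Pv$ insensitive to null sets, and turn bounded weak-$*$ convergence into uniform convergence. Continuity on Young measures is used only once, in Step~1 of Lemma~\ref{le:fixed}. An extension beyond \ref{H4}(b) would therefore only need a substitute for that lemma.

\begin{thebibliography}{99}\small

\bibitem{Balder} E.~J. Balder. Generalized equilibrium results for games with incomplete information. \emph{Math. Oper. Res.} 13 (1988), 265--276.

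\bibitem{BS} D.~P. Bertsekas and S.~E. Shreve. \emph{Stochastic Optimal Control: The Discrete Time Case}. Academic Press, 1978.

\bibitem{Blackwell} D.~Blackwell. Discounted dynamic programming. \emph{Ann. Math. Statist.} 36 (1965), 226--235.

\bibitem{BD} D.~Blackwell and L.~E. Dubins. An extension of Skorohod's almost sure representation theorem. \emph{Proc. Amer. Math. Soc.} 89 (1983), 691--692.

\bibitem{CLT} R.~Carmona, M.~Lauri\`ere and Z.~Tan. Model-free mean-field reinforcement learning: mean-field MDP and mean-field Q-learning. \emph{Ann. Appl. Probab.} 33 (2023), 5334--5381.

\bibitem{DPR22} F.~Dufour and T.~Prieto-Rumeau. Stationary Markov Nash equilibria for nonzero-sum constrained ARAT Markov games. \emph{SIAM J. Control Optim.} 60 (2022). arXiv:2109.13003.

\bibitem{DPR24} F.~Dufour and T.~Prieto-Rumeau. Nash equilibria for total expected reward absorbing Markov games: the constrained and unconstrained cases. \emph{Appl. Math. Optim.} 89 (2024). arXiv:2305.04514.

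\bibitem{Fan} K.~Fan. Fixed-point and minimax theorems in locally convex topological linear spaces. \emph{Proc. Nat. Acad. Sci. USA} 38 (1952), 121--126.

\bibitem{Fink} A.~M. Fink. Equilibrium in a stochastic $n$-person game. \emph{J. Sci. Hiroshima Univ. Ser. A-I} 28 (1964), 89--93.

\bibitem{Glicksberg} I.~L. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \emph{Proc. Amer. Math. Soc.} 3 (1952), 170--174.

\bibitem{HeSun} W.~He and Y.~Sun. Stationary Markov perfect equilibria in discounted stochastic games. \emph{J. Econom. Theory} 169 (2017), 35--61. arXiv:1311.1562.

\bibitem{HPRV} C.~J. Himmelberg, T.~Parthasarathy, T.~E.~S. Raghavan and F.~S. Van Vleck. Existence of $p$-equilibrium and optimal stationary strategies in stochastic games. \emph{Proc. Amer. Math. Soc.} 60 (1976), 245--251.

\bibitem{HMC} M.~Huang, R.~P. Malham\'e and P.~E. Caines. Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.} 6 (2006), 221--252.

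\bibitem{JN} A.~Ja\'skiewicz and A.~S. Nowak. On approximate and weak correlated equilibria in constrained discounted stochastic games. arXiv:2201.01065.

\bibitem{Kallenberg} O.~Kallenberg. \emph{Random Measures, Theory and Applications}. Springer, 2017.

\bibitem{LL} G.~Lambrecht and M.~Lauri\`ere. Discrete-time mean field type games: probabilistic setup. arXiv:2512.24313.

\bibitem{LasryLions} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Jpn. J. Math.} 2 (2007), 229--260.

\bibitem{LevyMcLennan} Y.~J. Levy and A.~McLennan. Corrigendum to ``Discounted stochastic games with no stationary Nash equilibrium: two examples''. \emph{Econometrica} 83 (2015), 1237--1252.

\bibitem{MW} P.~R. Milgrom and R.~J. Weber. Distributional strategies for games with incomplete information. \emph{Math. Oper. Res.} 10 (1985), 619--632.

\bibitem{NR} A.~S. Nowak and T.~E.~S. Raghavan. Existence of stationary correlated equilibria with symmetric information for discounted stochastic games. \emph{Math. Oper. Res.} 17 (1992), 519--526.

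\bibitem{SAY} N.~Saldi, G.~Arslan and S.~Y\"uksel. General-sum Markov games with Borel spaces: existence of approximate Nash equilibria via finite model approximations under setwise or weak continuity. arXiv:2411.10805.

\bibitem{Takahashi} M.~Takahashi. Equilibrium points of stochastic non-cooperative $n$-person games. \emph{J. Sci. Hiroshima Univ. Ser. A-I} 28 (1964), 95--99.

\bibitem{Tembine} H.~Tembine. Mean-field-type games. \emph{AIMS Math.} 2 (2017), 706--735.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{le:young}}\label{app:young}

Let $\mathcal M^i$ be the set of probability measures on $\hat S\times\hat A^i$ that have first marginal $\lambda$ and are carried by the closed set $\{(\mu,b):\pr(b)=\mu^i\}$. It is a convex, compact and metrizable subset of the space of signed measures with the weak topology.

For a fixed $a\in\fA^i$, the strategy $\mu\mapsto\delta_{\mu^i\otimes\delta_a}$ shows that $\hat\Pi^i$ is nonempty. The map $\phi^i\mapsto\lambda\otimes\phi^i$ is an affine bijection from $\cY^i(\lambda)$ onto $\mathcal M^i$. Indeed, each element of $\mathcal M^i$ has a $\lambda$-a.e.\ unique disintegration, and we replace it by the strategy above on the null set where it violates the constraint.

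It remains to compare the topologies. Continuous functions are allowed in~\eqref{eq:narrow}, so the narrow topology is at least as fine as the weak one. Conversely, any $h$ allowed in~\eqref{eq:narrow} defines an element of $L^1(\lambda;C(\hat A^i))$, a space in which continuous maps are dense. Hence there are $h_k\in C(\hat S\times\hat A^i)$ with
\[
\sup_{\rho\in\mathcal M^i}\Bigl|\int(h-h_k)\,d\rho\Bigr|\le\int\sup_{b\in\hat A^i}|h(\mu,b)-h_k(\mu,b)|\,\lambda(d\mu)\longrightarrow0 .
\]
Thus $\rho\mapsto\int h\,d\rho$ is weakly continuous on $\mathcal M^i$, and the two topologies coincide. \qed

\section{Proof of Lemma~\ref{le:recursion}}\label{app:recursion}

We use the rule that $\cL(Y\mid\cG\vee\sigma(Z))=\cL(Y\mid\cG)$ when $Z$ is independent of $\cG\vee\sigma(Y)$. Let $(X,\alpha)$ be generated by $\pi$. By~\eqref{eq:state} and induction, $X^i_n$ is $\cG^{c,i}_n$-measurable.

\textbf{Initial state.} The variable $\vartheta^0_0$ is independent of $(\sU^0,\sU)$, so $\cL(X_0\mid\cF^0_0)=M$.

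\textbf{Actions.} The tuple $(\vartheta^{0,j}_n)_{j\ne i}$ is independent of $\cG^{a,i}_n$. Hence \eqref{eq:action} remains true when we condition on $\cG^{c,i}_n\vee\cF^0_n$ instead of $\cG^{c,i}_n$. For bounded Borel $h$, the tower property then gives
\[
\EE[h(X^i_n,\alpha^i_n)\mid\cF^0_n]=\iint h(x,a)\,\pi^i_n(x,\mu_n,\vartheta^{0,i}_n)(da)\,\mu^i_n(dx).
\]
This is the first identity in~\eqref{eq:recursion}.

\textbf{Transitions.} The variable $\varepsilon^i_{n+1}$, the pair $(\varepsilon^0_{n+1},\vartheta^0_{n+1})$ and the $\sigma$-field $\cF^0_n\vee\cG^{a,i}_n$ are independent. So, given $\cF^0_{n+1}$, the triple $(X^i_n,\alpha^i_n,\varepsilon^i_{n+1})$ has law $\hat a^i_n\otimes\nu^i$. The other arguments of $F^i$ in~\eqref{eq:state} are $\cF^0_{n+1}$-measurable, and the second identity follows.

\textbf{Existence.} Define $(\mu_n,\hat a_n)$ by~\eqref{eq:recursion}, starting from the marginals of $M$. Then recursively set $\alpha^i_n=\varrho\bigl(\pi^i_n(X^i_n,\mu_n,\vartheta^{0,i}_n),\vartheta^i_n\bigr)$ and define $X^i_{n+1}$ by~\eqref{eq:state}. The action $\alpha^i_n$ is $\cG^{a,i}_n$-measurable. It satisfies~\eqref{eq:action} because $\vartheta^i_n$ is independent of $\cG^{c,i}_n$. The three computations above show, by induction on $n$, that $\mu_n$ and $\hat a_n$ are the required conditional laws. \qed

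\end{document}
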